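\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\hS}{\hat{\Sigma}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Error Bound for\\ Federated Sparse Sliced Inverse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

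\begin{document}
\maketitle

\begin{abstract}
Federated sparse sliced inverse regression estimates a central subspace shared by heterogeneous clients through a single convex program.
In this paper, we give a short, self-contained proof of the error bound of Cui, Zhao, Xu and Cheng for this estimator.
We use a curvature inequality with no remainder term, and we replace the block decomposition of the error matrix by one variance calculation.
We control the sliced estimator by conditioning once on all responses and client labels.
Several hypotheses of the original theorem turn out to be unnecessary.
The original proof also uses two hypotheses that are missing from its statement.
We state them in weaker forms, and we show by examples that the bound is false if either is omitted.
\end{abstract}

\section{Introduction}

In federated learning \cite{McMahan}, several clients fit a common model while each keeps its own observations.
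Their data need not have the same distribution, so one looks for a structure that they share.
Sufficient dimension reduction offers such a structure: a few linear combinations of the covariates $x\in\bR^d$ that carry all the information about the response $y$.
Their coefficient vectors span the central subspace, and sliced inverse regression (SIR) \cite{Li} recovers this subspace from a generalized eigenvalue problem.

When $d$ is large, sparsity can be imposed through a convex relaxation.
Vu et al.\ \cite{Vu} did this for principal subspaces, Gao et al.\ \cite{GMZ} for canonical correlation analysis, and Tan et al.\ \cite{TanSIR} for SIR.
Cui et al.\ \cite{Cui} extended the last method to $m\le C'N^\eta$ heterogeneous clients with $N$ observations in total.
Their main theorem bounds the subspace error by a constant multiple of
\begin{equation}\label{eq:rate}
\frac{s}{\lambda_K}\Bigl\{\Bigl(\frac{\log d}{N}\Bigr)^{1/2}+\frac{(\log d)^{1/2}}{N^{1-\eta}}\Bigr\},
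\end{equation}
where $s$ is the number of active covariates and $\lambda_K$ is the signal strength.

Their proof follows the scheme of \cite{GMZ}.
A perturbed curvature inequality produces a remainder term, which is carried through a generalized cone condition, a partition of the error matrix into sorted blocks, and two quadratic inequalities.
The proof calls on six auxiliary results of \cite{TanSIR}, on the theory of concomitants of order statistics, and on a multinomial deviation inequality.

Our proof makes three changes.
First, we use an ordering of two positive semi-definite matrices where the earlier argument estimates a difference of eigenvalue matrices.
The remainder term then never arises, and one inequality gives both the curvature bound and the cone condition.
Second, we pass from sparse matrices to the error matrix by sampling its entries, so no sorting or partition is needed.
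Third, we center each summand of the sliced estimator at its conditional mean.
This removes the cross terms and the mixture weights from the analysis, and the resulting moment generating function has a bound that does not depend on the order statistics.
Beyond elementary inequalities, the proof uses only three textbook facts, stated in Appendix~\ref{app:proof}.

Several ingredients are due to others.
The comparison matrices $\tilde\Pi$ and $\tilde T$ below come from \cite{GMZ}, and the curvature inequality is a case of the one in \cite{Vu}.
The sampling argument is Maurey's empirical method, used for restricted eigenvalues by Rudelson and Zhou \cite{RZ} and, in a form close to ours, by Oliveira \cite{Oliveira}.
That sparse eigenvalue bounds pass to Kronecker products is also known, see \cite{JM}.
The closest statement to our deterministic step is Proposition 1 of Tan et al.\ \cite{TanGEP}.
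It starts from the same two kinds of input, allows a signal matrix of full rank, and has an additional normalization term in its bound.
We prove everything that we use from these works.

Section~\ref{sec:scenario} describes the model and the estimator.
Section~\ref{sec:theory} states the results and compares the hypotheses with those of \cite{Cui}.
Section~\ref{sec:conclusion} concludes.
The proof is in Appendix~\ref{app:proof}.
Appendix~\ref{app:examples} contains the two counterexamples, on which the proof does not depend.

\section{Learning Scenario}\label{sec:scenario}

We first fix the notation.
Let $[n]=\{1,\dots,n\}$, and let $e_1,\dots,e_d$ be the standard basis of $\bR^d$.
A vector is $k$-sparse if it has at most $k$ non-zero entries.
For a matrix $M$, we write $\|M\|_2$ for the spectral norm, $\|M\|_\F$ for the Frobenius norm, $\|M\|_{1,1}=\sum_{j,l}|M_{jl}|$ and $\|M\|_{\max}=\max_{j,l}|M_{jl}|$.
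The inner product is $\langle M,M'\rangle=\tr(M\T M')$, and $\preceq$ is the positive semi-definite order.
The orthogonal projection onto a subspace $\cW$ is $P_\cW$.

\subsection{Problem Formulation}

The data are independent triples $(z_a,x_a,y_a)$, $a\in[N]$.
The label $z_a$ equals $i\in[m]$ with probability $\omega_i$.
Given $z_a=i$, the pair $(x_a,y_a)$ has distribution $\cD_i$ and is held by client $i$.
Thus the client sample sizes $(n_1,\dots,n_m)$ are multinomial, as in \cite{Cui}.
The estimator below is unchanged when a client shifts its covariates, so we take $x$ to have mean zero under every $\cD_i$.

All clients have the same covariance matrix $\Sigma$ and the same $K$-dimensional central subspace $\cV$, on which $\Sigma$ is positive definite.
Let the columns of $V\in\bR^{d\times K}$ be a basis of $\cV$ with $V\T\Sigma V=I_K$.
Under every $\cD_i$, the response $y$ is independent of $x$ given $V\T x$.
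Let $J$ index the non-zero rows of $V$, and let $s=|J|$.
Writing $\mu^i(y)=\bE_{\cD_i}[x\mid y]$ for the inverse regression curve of client $i$, set
\[
\bar T=\sum_{i=1}^m\omega_i\cov_{\cD_i}(\mu^i(y)),\qquad
\bar Q=\sum_{i=1}^m\omega_i\,\bE_{\cD_i}[\cov_{\cD_i}(x\mid y)]=\Sigma-\bar T.
\]

The linear condition of SIR asks that, for some matrices $W_i$,
\begin{equation}\label{eq:linear}
\bE_{\cD_i}[x\mid V\T x]=W_iV\T x,\qquad i\in[m].
\end{equation}
We recall its standard consequence \cite{Li}.
Multiplying \eqref{eq:linear} on the right by $x\T V$ and taking expectations gives $W_i=\Sigma V$.
Conditioning first on $(V\T x,y)$ and then on $y$ gives $\mu^i(y)=\Sigma VV\T\mu^i(y)$.
Hence
\begin{equation}\label{eq:population}
\bar T=\Sigma G\Sigma,\qquad\text{where } G=V\Lambda V\T\text{ and }\Lambda=V\T\bar TV.
\end{equation}
The eigenvalues $\lambda_1\ge\dots\ge\lambda_K$ of $\Lambda$ are the leading generalized eigenvalues of $\{\bar T,\Sigma\}$.
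We assume $\lambda_K>0$.
Since $\bar T\preceq\Sigma$, we always have $\lambda_1\le1$.

\subsection{Federated Sparse Sliced Inverse Regression}

Each client sorts its observations by response, breaking ties by index.
Following \cite{HC}, it pairs the first with the second, the third with the fourth, and so on.
Let $\cP$ be the set of all these pairs.
Let $\cU$ be the set of unpaired observations, one for each client with odd $n_i$.
With $\bar x_i$ the sample mean of client $i$, define
\[
\hS=\frac1N\sum_{a=1}^N(x_a-\bar x_{z_a})(x_a-\bar x_{z_a})\T,\qquad
\hat Q=\frac1N\sum_{(a,b)\in\cP}(x_a-x_b)(x_a-x_b)\T,\qquad
\hat T=\hS-\hat Q.
\]
These are the averages of the local estimators with weights $n_i/N$.
The estimator analyzed in \cite{Cui} is a solution $\hat\Pi$ of
\begin{equation}\label{eq:program}
\min_{\Pi\succeq0}\ -\langle\hat T,\Pi\rangle+\rho\|\Pi\|_{1,1}
\quad\text{subject to}\quad
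\tr(\hS^{1/2}\Pi\hS^{1/2})\le K,\quad \hS^{1/2}\Pi\hS^{1/2}\preceq I.
\end{equation}
The estimated subspace $\hat\cV$ is spanned by $K$ leading eigenvectors of $\hat\Pi$, and its error is $D(\cV,\hat\cV)=\|P_\cV-P_{\hat\cV}\|_\F$.

\section{Theoretical Studies}\label{sec:theory}

The results are non-asymptotic, so $N$, $m$, $d$, $K$, $s$ and $\lambda_K$ may all vary.
Fix constants $c\ge1$ and $L,\delta>0$, and put $k=\lceil72c^4s^2\rceil$.
We work under the following conditions.
\begin{enumerate}[label=(A\arabic*)]
\item The linear condition \eqref{eq:linear} holds.
\item $\bE_{\cD_i}\exp\{(u\T x)^2/L^2\}\le2$ for every $i$ and every $k$-sparse $u$ with $\|u\|_2\le1$.
\item $\sum_r\|\mu^i(t_{r+1})-\mu^i(t_r)\|_\infty\le\delta$ for every $i$ and all $t_1\le t_2\le\cdots$ in the range of its response.
\item $K\le\log d$.
\item $1/c\le u\T\Sigma u\le c$ for every $k$-sparse unit vector $u$.
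\end{enumerate}
Conditions (A1)--(A4) correspond to the conditions (C1), (C2), (C4) and (C5) of \cite{Cui} on linearity, sub-Gaussian tails, total variation and dimension.
Condition (A5) is their sparse eigenvalue condition (C6), at the order that their proof requires; see Remark~\ref{rem:hyp}.
Finally, let
\[
\sigma^2=\max_{i,j}\sup_y\var_{\cD_i}(e_j\T x\mid y)\in[0,\infty],\qquad
\kappa=1+\min(\sigma^2,\log N),\qquad
\epsilon=\Bigl(\frac{\log d}{N}\Bigr)^{1/2}+\frac{\kappa m}{N}.
\]

We begin with one concentration inequality for $\hS$ and one for $\hat Q$.
In both, $C$ depends only on $L$ and $\delta$.

\begin{lemma}\label{lem:sigma}
Assume (A2). Let $\cW$ be a fixed $q$-dimensional subspace consisting of $k$-sparse vectors, and let $0<t\le N-3q$.
With probability at least $1-3e^{-t}$,
\[
\|P_\cW(\hS-\Sigma)P_\cW\|_2\le C\Bigl\{\Bigl(\frac{q+t}{N}\Bigr)^{1/2}+\frac mN\Bigr\}.
\]
\end{lemma}

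\begin{lemma}\label{lem:Q}
Assume (A2) and (A3), and let $0<t\le N$.
With probability at least $1-5d^2e^{-t}$,
\[
\|\hat Q-\bar Q\|_{\max}\le C\Bigl\{\Bigl(\frac tN\Bigr)^{1/2}+\frac{\kappa m}{N}\Bigr\}.
\]
\end{lemma}

The two lemmas yield all that we need to know about the sample.
Let $\tilde T=\hS G\hS$ be the sample analogue of \eqref{eq:population}.

\begin{corollary}\label{cor:event}
Assume (A1)--(A5) and fix $A>0$.
There are constants $C_0\le C_1$, depending only on $c,L,\delta,A$, such that if $N\ge C_0\max(s^2\log d,\,m)$, then with probability at least $1-d^{-A}$,
\begin{gather}
\tfrac45\,u\T\Sigma u\le u\T\hS u\le\tfrac65\,u\T\Sigma u\quad\text{for all $k$-sparse }u,\label{eq:E1}\\
\|\hat T-\tilde T\|_{\max}\le C_1\epsilon/2.\label{eq:E2}
\end{gather}
\end{corollary}

A deterministic argument turns \eqref{eq:E1} and \eqref{eq:E2} into the error bound.

\begin{theorem}\label{thm:main}
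Assume (A1)--(A5), let $A,C_0,C_1$ be as in Corollary~\ref{cor:event}, and let $N\ge C_0s^2\log d$.
\begin{enumerate}[label=(\roman*)]
\item If $\rho\ge C_1\epsilon$, then with probability at least $1-d^{-A}$ every solution of \eqref{eq:program} satisfies
\[
D(\cV,\hat\cV)\le55c^3s\rho/\lambda_K.
\]
\item Suppose that $m\le C'N^\eta$ with $\eta\in(0,1)$, and that $\sigma^2\le C'(\log d)^{1/2}$ or $\eta<1/2$.
Let $\rho=rC_2\{(\log d/N)^{1/2}+(\log d)^{1/2}/N^{1-\eta}\}$, where $r\in[1,r_0]$ and $C_2$ is large enough in terms of $C_1,C',\eta$.
Then, with $C_3=55c^3r_0C_2$ and with probability at least $1-d^{-A}$,
\[
D(\cV,\hat\cV)\le C_3s(\log d/N)^{1/2}/\lambda_K+C_3s(\log d)^{1/2}/(\lambda_KN^{1-\eta}).
\]
For $\eta\le1/2$, the right side is at most $2C_3s(\log d/N)^{1/2}/\lambda_K$.
\end{enumerate}
\end{theorem}

Part (ii) is the bound of the main theorem of \cite{Cui}, for the same estimator, penalty and range of $\eta$.
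Their sample size condition $N>Cs^2\log d/\lambda_K^2$ implies ours because $\lambda_K\le1$.
We do not need their condition $s>\lambda_KK^2/\log d$, a separate bound on $\lambda_1$, or a bounded response.
The term $e^{-Cs}$ in their failure probability also disappears.
When $\sigma^2$ is bounded, part (i) further removes the factor $(\log d)^{1/2}$ from the second term of \eqref{eq:rate}.

\begin{remark}\label{rem:hyp}
The statement in \cite{Cui} and its proof differ in three places. In each we follow the proof.
\begin{enumerate}[label=(\alph*)]
\item The statement defines $\lambda_K$ from the sample matrices.
The proof uses the population value, as does the theorem of \cite{TanSIR} that it extends.
\item Condition (C6) is printed for $s$-sparse vectors.
Appendix B.3 of \cite{Cui} applies it to $(s+l)$-sparse vectors and needs $c^{-1}-9csl^{-1/2}>0$, that is, $l>81c^4s^2$.
This is stronger than (A5).
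With $s$-sparse vectors alone, no estimator satisfies the bound (Appendix~\ref{app:ex1}).
\item Appendix B.2 of \cite{Cui} takes the residuals $x-\mu^i(y)$ to be sub-Gaussian \emph{conditionally on the responses}, with a uniform constant.
This does not follow from marginal sub-Gaussianity.
It implies that $\sigma^2$ is bounded, so it is stronger than the hypothesis in (ii).
With no hypothesis of this kind the printed bound fails at $\eta=1/2$ (Appendix~\ref{app:ex2}), although part (i) still applies.
\end{enumerate}
\end{remark}

\section{Discussions \& Conclusions}\label{sec:conclusion}

We have derived the error bound for federated sparse SIR from the two properties \eqref{eq:E1} and \eqref{eq:E2} of the sample.
The deterministic step applies to any sparse generalized eigenvalue problem with the structure \eqref{eq:population}.
The proof also shows where the number of clients matters.
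Each client contributes one local mean, one pass along its inverse regression curve, and at most one unpaired observation.
Only the last can cost a logarithm, because it is selected for having the largest response.
If a client with odd $n_i$ instead leaves out its last recorded observation before sorting, the factor $2n_i$ in \eqref{eq:unpaired} becomes $2$.
Theorem~\ref{thm:main} then holds with $\kappa=1$ and with no condition on $\sigma^2$.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

We prove the two lemmas, then the corollary, and then the theorem.
We use the following textbook facts.
\begin{enumerate}[label=(F\arabic*)]
\item If $\xi_1,\dots,\xi_n$ are independent and centered with $\bE e^{\xi_a^2/L^2}\le2$, then $g=n^{-1/2}\sum_a\xi_a$ satisfies $\bE e^{g^2/(CL^2)}\le2$ for an absolute constant $C$ \cite[Lemmas 5.5 and 5.9]{Vershynin}.
\item The unit sphere of $\bR^q$ has a subset $\mathcal N$ of at most $9^q$ points such that $\|M\|_2\le2\max_{u\in\mathcal N}|u\T Mu|$ for every symmetric $M$ \cite[Lemmas 5.2 and 5.4]{Vershynin}.
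\item Keeping the $K$ leading terms of the singular value decomposition gives a best approximation of rank at most $K$ in Frobenius norm \cite{EY}.
\end{enumerate}

We also record the two steps of the usual proof of Bernstein's inequality.
For a random variable $W\ge0$ and $|\theta|\le1$, the power series of the exponential gives
\begin{equation}\label{eq:mgf}
\bE e^{\theta(W-\bE W)}\le1+\theta^2\bE e^{|W-\bE W|}\le1+2\theta^2\bE e^W,
\end{equation}
where the last step uses $|W-\bE W|\le\max(W,\bE W)$ and Jensen's inequality.
If a random variable $Z$ satisfies $\bE e^{\theta Z}\le(1+4\theta^2)^N$ for $|\theta|\le1$, then Markov's inequality at $\theta=\pm(t/N)^{1/2}$ gives
\begin{equation}\label{eq:tail}
\Pr\{|Z|>5(Nt)^{1/2}\}\le2e^{-t},\qquad0<t\le N.
\end{equation}
In particular, \eqref{eq:tail} holds for $Z=\sum_{a=1}^N(W_a-\bE W_a)$ when the $W_a\ge0$ are independent with $\bE e^{W_a}\le2$.

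\subsection{Proof of Lemma \ref{lem:sigma}}

\begin{proof}
Fix a unit vector $u\in\cW$, and put $\xi_a=u\T x_a$ and $t'=t+3q$. Then
\[
Nu\T(\hS-\Sigma)u=\sum_{a=1}^N(\xi_a^2-\bE\xi_a^2)-\sum_{i:\,n_i>0}g_i^2,
\qquad g_i=n_i^{-1/2}\sum_{a:\,z_a=i}\xi_a.
\]
By \eqref{eq:tail}, the first sum is at most $5L^2(Nt')^{1/2}$ in absolute value, except with probability $2e^{-t'}$.
Given the labels, the $g_i$ are independent, so (F1) gives $\bE\exp\{\sum_ig_i^2/(CL^2)\}\le2^m$.
Hence the second sum is at most $CL^2(m+t')$, except with probability $e^{-t'}$.
Since $t'\le(Nt')^{1/2}$ and $9^q\le e^{3q}$, a union bound over the set in (F2) finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:Q}}

\begin{proof}
A symmetric matrix has entries $M_{jl}=u_+\T Mu_+-u_-\T Mu_-$, where $u_\pm=(e_j\pm e_l)/2$.
Up to sign there are $d^2$ non-zero vectors of this form.
It therefore suffices to bound $u\T(\hat Q-\bar Q)u$ for one such $u$, with failure probability $5e^{-t}$.

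Let $\cF$ be the $\sigma$-field generated by all labels and responses.
Given $\cF$, the sets $\cP$ and $\cU$ are fixed and the variables $\xi_a=u\T x_a$ are independent.
Put
\[
\mu_a=\bE[\xi_a\mid\cF],\qquad v_a=\var(\xi_a\mid\cF),\qquad h_a=\bE[e^{\xi_a^2/L^2}\mid\cF].
\]
These are functions of $(z_a,y_a)$ alone, so they are independent across $a$.
We have $\bE v_a=u\T\bar Qu$ and $\bE[h_a\mid z_a]\le2$, and $e^{v_a/L^2}\le h_a$ by Jensen's inequality.
For a pair $(a,b)$, the variable $W_{ab}=(\xi_a-\xi_b)^2$ has conditional mean $v_a+v_b+(\mu_a-\mu_b)^2$.
Thus, with $Z=\sum_{\cP}(W_{ab}-\bE[W_{ab}\mid\cF])$,
\begin{equation}\label{eq:split}
Nu\T(\hat Q-\bar Q)u=Z+\sum_{a=1}^N(v_a-\bE v_a)+\sum_{(a,b)\in\cP}(\mu_a-\mu_b)^2-\sum_{a\in\cU}v_a.
\end{equation}

Since $W_{ab}\le4\max(\xi_a^2,\xi_b^2)$, we have $\bE[e^{W_{ab}/(4L^2)}\mid\cF]\le h_a+h_b$.
The pairs are disjoint, so \eqref{eq:mgf} gives, for $|\theta|\le1$,
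\[
\bE[e^{\theta Z/(4L^2)}\mid\cF]\le\prod_{(a,b)\in\cP}\{1+2\theta^2(h_a+h_b)\}\le\prod_{a=1}^N(1+2\theta^2h_a).
\]
The last product does not involve the pairing, and its mean is at most $(1+4\theta^2)^N$.
Therefore \eqref{eq:tail} applies to $Z/(4L^2)$, as well as to $\sum_a(v_a-\bE v_a)/L^2$.
The first two terms of \eqref{eq:split} together contribute at most $25L^2(Nt)^{1/2}$, except with probability $4e^{-t}$.

As $\|u\|_1\le1$, Condition (A3) shows that the numbers $|\mu_a-\mu_b|$ sum to at most $\delta$ over the pairs of each client.
So the third term is at most $m\delta^2$.

The last sum is at most $m\sigma^2$, again because $\|u\|_1\le1$.
Moreover, the clients are independent given the labels, so
\begin{equation}\label{eq:unpaired}
\bE\exp\Bigl(\sum_{a\in\cU}v_a/L^2\Bigr)\le\bE\prod_{i:\,n_i\text{ odd}}\ \sum_{a:\,z_a=i}h_a\le\bE\prod_{i:\,n_i\text{ odd}}2n_i\le(2N)^m.
\end{equation}
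Hence this sum is also at most $L^2\{m\log(2N)+t\}$, except with probability $e^{-t}$.
Altogether, \eqref{eq:split} is at most $C\{(Nt)^{1/2}+\kappa m\}$ in absolute value.
\end{proof}

\subsection{Proof of Corollary \ref{cor:event}}

\begin{proof}
Let $E=\hS-\Sigma$ and $t=(A+5)\log d$.
Here $C$ may depend on $c,L,\delta,A$, and we take $C_0$ large enough for the lemmas to apply.

Apply Lemma~\ref{lem:sigma}, with $t+k\log d$ in place of $t$, to the at most $d^k$ coordinate subspaces of dimension $\min(k,d)$.
For large $C_0$ the resulting bound is at most $1/(5c)$, which gives \eqref{eq:E1} by (A5).

Next, apply Lemma~\ref{lem:sigma} to the $d^2$ subspaces $\cW=\cV+\spn(e_j,e_l)$.
Their vectors are $(s+2)$-sparse and their dimension is at most $3\log d$, so $\|P_\cW EP_\cW\|_2\le C\epsilon$.
By \eqref{eq:population},
\[
\hat T-\tilde T=(E-EG\hS-\Sigma GE)-(\hat Q-\bar Q).
\]
Since $G=P_\cW GP_\cW$, the $(j,l)$ entry of the first bracket involves only $G$ and the compressions of $E$, $\hS$ and $\Sigma$ to $\cW$.
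These compressions have norms at most $C\epsilon$, $6c/5$ and $c$, and $\|G\|_2\le\|V\|_2^2\le c$ by (A5).
So this entry is at most $C\epsilon$ in absolute value.
Lemma~\ref{lem:Q} bounds the second bracket, and \eqref{eq:E2} follows.
The total failure probability is at most $(3+3d^2+5d^2)e^{-t}\le d^{-A}$, because $d\ge3$ by (A4).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
If $m>N/C_0$, then $\rho\ge1$, and (i) is trivial because $D(\cV,\hat\cV)\le(2K)^{1/2}\le2s$.
Otherwise we work on the event of Corollary~\ref{cor:event}.
Put $R=\hS^{1/2}$, $\gamma=4\lambda_K/5$, $\phi_-=4/(5c)$ and $\phi_+=6c/5$.
Then $\|\hat T-\tilde T\|_{\max}\le\rho/2$, and $\phi_-\le\|Ru\|_2^2\le\phi_+$ for all $k$-sparse unit vectors $u$.
Define
\[
\tilde\Pi=V(V\T\hS V)^{-1}V\T,\qquad\Delta=\hat\Pi-\tilde\Pi,\qquad P=R\tilde\Pi R,\qquad H=R\hat\Pi R.
\]
The matrix $P$ is the orthogonal projection onto the $K$-dimensional space $R\cV$, so $\tilde\Pi$ is feasible for \eqref{eq:program}.

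\medskip\noindent\emph{Upper bound for $\|R\Delta R\|_\F$.}
By \eqref{eq:E1} we have $V\T\hS V\succeq\frac45I_K$, and hence $G\succeq\lambda_KVV\T\succeq\gamma\tilde\Pi$.
Thus $M=RGR$ satisfies $M\succeq\gamma P$ and $MP=M$.
Since $I-H\succeq0$ and $\|H\|_\F^2\le\tr H\le K$,
\[
-\langle\tilde T,\Delta\rangle=\langle M,P-H\rangle=\langle M,I-H\rangle
\ge\gamma(K-\langle P,H\rangle)\ge\frac\gamma2\|H-P\|_\F^2.
\]
On the other hand, $\hat\Pi$ is optimal and $\tilde\Pi$ is supported on $J\times J$, so
\[
-\langle\hat T,\Delta\rangle\le\rho(\|\tilde\Pi\|_{1,1}-\|\hat\Pi\|_{1,1})
\le\rho(2\|\Delta_{J\times J}\|_{1,1}-\|\Delta\|_{1,1})
\le2s\rho\|\Delta\|_\F-\rho\|\Delta\|_{1,1}.
\]
The left sides of these two displays differ by at most $\rho\|\Delta\|_{1,1}/2$, and $H-P=R\Delta R$. Therefore
\begin{equation}\label{eq:upper}
\gamma\|R\Delta R\|_\F^2+\rho\|\Delta\|_{1,1}\le4s\rho\|\Delta\|_\F.
\end{equation}

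\medskip\noindent\emph{Lower bound for $\|R\Delta R\|_\F$.}
Suppose that $\Delta\ne0$, and keep the data fixed.
Let $Y$ be the average of $k$ independent random matrices, each equal to $\|\Delta\|_{1,1}\sgn(\Delta_{jl})e_je_l\T$ with probability $|\Delta_{jl}|/\|\Delta\|_{1,1}$.
Then $\bE Y=\Delta$.
The columns of $YR$ and the rows of $Y$ are $k$-sparse, so $\|RYR\|_\F^2\ge\phi_-\|YR\|_\F^2\ge\phi_-^2\|Y\|_\F^2$.
Also, $\|Re_je_l\T R\|_\F\le\phi_+$.
Jensen's inequality and the formula for the variance of an average now give
\begin{equation}\label{eq:lower}
\phi_-^2\|\Delta\|_\F^2\le\bE\|RYR\|_\F^2\le\|R\Delta R\|_\F^2+\phi_+^2\|\Delta\|_{1,1}^2/k.
\end{equation}
By \eqref{eq:upper}, the first term on the right is at most $4s\rho\|\Delta\|_\F/\gamma$, and the second is at most $16\phi_+^2s^2\|\Delta\|_\F^2/k\le\phi_-^2\|\Delta\|_\F^2/2$.
Hence
\begin{equation}\label{eq:Delta}
\|\Delta\|_\F\le8s\rho/(\phi_-^2\gamma)\le16c^2s\rho/\lambda_K,
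\end{equation}
which also holds when $\Delta=0$.

\medskip\noindent\emph{Subspace distance.}
Let $P^\perp=I-P_{\hat\cV}$.
Since $\hat\Pi\succeq0$ and $\tilde\Pi$ has rank $K$, (F3) gives $\|P^\perp\hat\Pi\|_\F\le\|\Delta\|_\F$, and so $\|P^\perp\tilde\Pi\|_\F\le2\|\Delta\|_\F$.
From the identity $P_\cV=\tilde\Pi(P_\cV\hS P_\cV)$ and \eqref{eq:Delta}, we obtain
\[
D(\cV,\hat\cV)=\sqrt2\,\|P^\perp P_\cV\|_\F\le2\sqrt2\,\phi_+\|\Delta\|_\F\le55c^3s\rho/\lambda_K.
\]
This proves (i).

For (ii), the term $\kappa m/N$ is at most $C'(1+C')(\log d)^{1/2}/N^{1-\eta}$ if $\sigma^2\le C'(\log d)^{1/2}$.
It is at most $C'(1+\log N)/N^{1-\eta}=O(N^{-1/2})$ if $\eta<1/2$.
In either case $\rho\ge C_1\epsilon$ for large $C_2$, and (i) applies.
\end{proof}

\section{Counterexamples for Remark \ref{rem:hyp}}\label{app:examples}

In both examples $K=1$, the integers $s\ge2$ and $d\ge2s$ are fixed, and $N\to\infty$.
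The printed conditions (C1)--(C6) of \cite{Cui} hold with absolute constants, and the response is bounded.
We take $s$ and $d$ so large that the success probability $1-e^{-Cs}-d^{-C'}$ claimed there exceeds $3/4$.

\subsection{Sparse eigenvalues of order $s$ do not suffice}\label{app:ex1}

Let $m=1$.
Let $\beta$ and $\beta'$ have disjoint supports of size $s$, with all non-zero entries equal to $s^{-1/2}$.
Put $w=(\beta-\beta')/\sqrt2$, and let $x$ be Gaussian with $\Sigma=I-(1-N^{-2})ww\T$.
Every $s$-sparse unit vector $u$ has $(w\T u)^2\le1/2$, so $1/2\le u\T\Sigma u\le1$.

Consider the models $y=\sgn(x\T\beta+g)$ and $y=\sgn(x\T\beta'+g)$, where $g$ is an independent standard normal variable.
In both, $\lambda_1=(2/\pi)v/(1+v)$ with $v=\beta\T\Sigma\beta\ge1/2$, so \eqref{eq:rate} tends to zero.
The Kullback--Leibler divergence between the two samples is at most $N\var(x\T(\beta-\beta'))/2=1/N$, so their total variation distance tends to zero.
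The two central subspaces are at distance $\sqrt2$.
Hence, under one of the two models, any estimator has error at least $1/\sqrt2$ with probability at least $1/2-o(1)$.

\subsection{The conditional variances cannot be arbitrary}\label{app:ex2}

Take $m=\lfloor N^{1/2}\rfloor$ clients with equal weights and a common distribution.
Let $\beta$ be as above, with $\beta_d=0$.
Let $U$ be uniform on $[-1,1]$, so that $\ell=-\log(1-|U|)$ is standard exponential.
Set
\[
\beta\T x=\sqrt3\,U,\qquad e_d\T x=(\zeta\ell^{1/2}+g)/\sqrt2,
\]
where $\zeta$ is a uniform sign and $g$ is standard normal.
Let the component of $x$ orthogonal to $\beta$ and $e_d$ be standard Gaussian, and let it, $U$, $\zeta$ and $g$ be independent.
Then $\Sigma=I$, the vector $x$ is sub-Gaussian, and $\bE[x\mid\beta\T x]=\beta\beta\T x$.

With $p=(\log N/N)^{1/6}$, let $y=U$ if $|U|<p$, and $y=|U|$ otherwise.
The central subspace is $\spn(\beta)$.
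The curve $\bE[x\mid y]=\sqrt3\,y1_{\{|y|<p\}}\beta$ has bounded variation, and $\lambda_1=p^3=(\log N/N)^{1/2}$.
Thus $N\lambda_1^2\to\infty$, the sample size condition of \cite{Cui} holds, and \eqref{eq:rate} with $\eta=1/2$ tends to zero.

The matrix $\cov(x\mid y)-(\ell/2)e_de_d\T$ is bounded.
By Lemma~\ref{lem:sigma}, \eqref{eq:split} and the bounds on the first three terms of \eqref{eq:split},
\[
\hat T=\tau e_de_d\T+O_p\{(\log N/N)^{1/2}\},\qquad\tau=\frac1{2N}\sum_{a\in\cU}\ell_a.
\]
The sum $\sum_i(-1)^{n_i}$ has second moment $m+m(m-1)(1-4/m)^N=o(m^2)$, so $|\cU|\ge m/4$ with probability tending to one.
Also, every client has a response above $1-N^{-1/4}$, except with probability at most $m\exp(-N^{1/4})$.
On these events $\tau\ge m\log N/(32N)$.

For $\rho=O(N^{-1/2})$ it follows that $\hat T/\tau\to e_de_d\T$, $\rho/\tau\to0$ and $\hS\to I$ in probability.
After division by $\tau$, the limit of \eqref{eq:program} maximizes $\Pi_{dd}$ over the compact set $\{\Pi\succeq0:\tr\Pi\le1\}$, and its only solution is $e_de_d\T$.
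Hence $\hat\Pi\to e_de_d\T$ and $D(\cV,\hat\cV)\to\sqrt2$ in probability.

\begin{thebibliography}{99}

\bibitem{McMahan}
McMahan, B., Moore, E., Ramage, D., Hampson, S., Ag\"uera y Arcas, B.:
Communication-efficient learning of deep networks from decentralized data.
In: Proceedings of AISTATS, pp.\ 1273--1282 (2017)

\bibitem{Li}
Li, K.-C.: Sliced inverse regression for dimension reduction.
J.\ Amer.\ Statist.\ Assoc.\ \textbf{86}, 316--327 (1991)

\bibitem{Vu}
Vu, V.Q., Cho, J., Lei, J., Rohe, K.:
Fantope projection and selection: a near-optimal convex relaxation of sparse PCA.
In: Advances in Neural Information Processing Systems 26 (2013)

\bibitem{GMZ}
Gao, C., Ma, Z., Zhou, H.H.: Sparse CCA: adaptive estimation and computational barriers.
Ann.\ Statist.\ \textbf{45}, 2074--2101 (2017)

\bibitem{TanSIR}
Tan, K.M., Wang, Z., Zhang, T., Liu, H., Cook, R.D.:
A convex formulation for high-dimensional sparse sliced inverse regression.
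Biometrika \textbf{105}, 769--782 (2018)

\bibitem{Cui}
Cui, W., Zhao, Y., Xu, J., Cheng, H.:
Federated sufficient dimension reduction through high-dimensional sparse sliced inverse regression.
arXiv:2301.09500 (2023)

\bibitem{RZ}
Rudelson, M., Zhou, S.: Reconstruction from anisotropic random measurements.
IEEE Trans.\ Inform.\ Theory \textbf{59}, 3434--3447 (2013)

\bibitem{Oliveira}
Oliveira, R.I.: The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties.
arXiv:1312.2903 (2013)

\bibitem{JM}
Jokar, S., Mehrmann, V.: Sparse representation of solutions of Kronecker product systems.
arXiv:0902.4587 (2009)

\bibitem{TanGEP}
Tan, K.M., Wang, Z., Liu, H., Zhang, T.:
Sparse generalized eigenvalue problem: optimal statistical rates via truncated Rayleigh flow.
J.\ R.\ Stat.\ Soc.\ Ser.\ B \textbf{80}, 1057--1086 (2018)

\bibitem{HC}
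Hsing, T., Carroll, R.J.: An asymptotic theory for sliced inverse regression.
Ann.\ Statist.\ \textbf{20}, 1040--1061 (1992)

\bibitem{Vershynin}
Vershynin, R.: Introduction to the non-asymptotic analysis of random matrices.
In: Compressed Sensing: Theory and Applications, pp.\ 210--268. Cambridge University Press (2012)

\bibitem{EY}
Eckart, C., Young, G.: The approximation of one matrix by another of lower rank.
Psychometrika \textbf{1}, 211--218 (1936)

\end{thebibliography}

\end{document}
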